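\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Beyond the Radius:\\ Optimal KL Contraction for Dataset Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much one step of diffusion-based dataset refinement is guaranteed to reduce the KL divergence to the target distribution. The step raises the noise variance of a sample from $t$ to $t'$ and denoises it back to $t$ with a learned score. The analysis of Ambient Dataloops proves contraction for bounded or log-Sobolev data. We assume only that the one-dimensional marginals are sub-Gaussian, with a variance proxy $\Sigma$, and we show that an assumption of this form is necessary. Up to universal constants, the worst-case contraction factor is
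$\min\{1,\,(t+\|\Sigma\|_{\rm op})/t'+\|\Sigma\|_F^2/t'^2\}^2$.
When $\|\Sigma\|_{\rm op}\ll t'\ll\|\Sigma\|_F$ and $t\le t'/2$, it equals $1-\exp(-(\frac1{16}+o(1))\|\Sigma\|_F^2/t'^2)$. Both upper bounds allow score errors, at a cost that does not depend on the data distribution.
\end{abstract}

\section{Introduction}

A trained diffusion model can repair imperfect samples: one adds enough noise to hide their defects and lets the model remove it. Rodriguez-Munoz et al.~\cite{loops} build their Ambient Dataloops framework on this operation. Their main theoretical result says that it contracts the KL divergence to the target, up to a term for the score error.

That result requires a log-Sobolev inequality, or support in a ball of radius $R$ and noise that is large in terms of $R$. Heterogeneous data meet neither condition with good constants. For a mixture of high-contrast and low-contrast images with $d$ pixels, $R^2$ and the log-Sobolev constant are both at least of order $d$, even if every linear measurement has fluctuations of order one. This leads to the question: \textit{What is the weakest assumption under which restoration contracts, and how fast does it contract under that assumption?}

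We answer both parts. Contraction at some noise level is equivalent to sub-Gaussianity of the one-dimensional marginals. On this class we find the worst-case factor up to universal constants at every noise level. We also find the exact exponent of the gap in the regime where the factor is close to one. Table~\ref{tab} summarizes the isotropic case.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Noise variance & Best earlier bound known to us & This paper (upper and lower bounds)\\
\midrule
$1\ll t'\ll\sqrt d$ & $1-e^{-O(d/t')}$ \cite{ccn,ccsw} & $1-e^{-(1+o(1))\,d/(16t'^2)}$\\
$\sqrt d\ll t'\ll d$ & a constant below $1$ \cite{lz} & $\Theta(d^2/t'^4)$\\
$d\ll t'$ & $O(d^2/t'^2)$ \cite{ccn,ccsw} & $\Theta(1/t'^2)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case KL contraction factor} for $\Sigma=I_d$ and $t=1$.}
\label{tab}
\end{table}

\section{Background and Related Work}

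\paragraph{Diffusion Models.}
We index time by noise variance. Write $\gamma_s=\N(0,sI_d)$ and $\mu_s=\mu*\gamma_s$, and identify laws with their densities. The forward process is $X_s=X_0+B_s\sim p_s$, where $X_0\sim p_0$ and $B$ is a Brownian motion. The reverse SDE with the exact score $\nabla\log p_s$ samples from the posterior of this process~\cite{anderson}.

\paragraph{Functional inequalities and contraction.}
Let $\CLS(\mu)$ and $\CP(\mu)$ be the best constants in $\Ent_\mu(g^2)\le2\CLS\E_\mu|\nabla g|^2$ and $\Var_\mu g\le\CP\E_\mu|\nabla g|^2$. With exact scores, restoration is one step of the proximal sampler. If $\CLS(p_0)\le L$, it contracts KL by $((L+t)/(L+t'))^2$~\cite{ccsw}. The noising half is studied in~\cite{ko}, the denoising half with inexact scores in~\cite{srv}, and local mixing in total variation in~\cite{ob}. Chen, Chewi and Niles-Weed~\cite{ccn} bound $\CLS(p_s)$ through the radius of $p_0$ or the tails of $|X_0|$. When all marginals are sub-Gaussian with unit proxy, their bound is $\CLS(p_s)\lesssim se^{O(d/s)}$ for $s$ above a constant.

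\paragraph{The scale $\sqrt d$.}
The closest work is by Li and Zadik~\cite{lz}. While proving log-Sobolev inequalities for log-concave measures, they bound $\chi^2(p_s\|\gamma_s)$ through the overlap of two independent samples. They deduce that, for sub-Gaussian priors, the Gaussian channel contracts KL by $1-10^{-3}$ at noise variance of order $\sqrt d$. The sufficiency of that scale, and the use of the overlap to reach it, are therefore theirs. Our contribution is the optimal behavior on both sides of it, together with the lower bounds. The Frobenius norm appeared earlier in the isoperimetric bound of Lee and Vempala~\cite{lv}.

\section{Method}

\paragraph{Problem Setting.}
Fix $0<t<t'$ and put $h=t'-t$. We are given samples from a law $q_t$ and would like samples from $p_t$. In~\cite{loops}, $q_t=q_0*\gamma_t$ for a corrupted distribution $q_0$. Our upper bounds allow any law $q_t$.

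\paragraph{Algorithm.}
We analyze the restoration map of~\cite{loops} without changing it. Add noise to obtain $Y_0\sim q_{t'}:=q_t*\gamma_h$. Then run
\[
dY_a=\hat s_{t'-a}(Y_a)\,da+dB_a,\qquad 0\le a\le h,
\]
where $\hat s$ is a measurable score estimate and $Y$ is any weak solution. The output law $\hat q_t$ is the law of $Y_h$, written $f_{t',t}\#q_t$ in~\cite{loops}. The score error is
\[
\varepsilon=\frac1h\int_0^h\E\,|\hat s_{t'-a}(Y_a)-\nabla\log p_{t'-a}(Y_a)|^2\,da .
\]
This is the time average of the quantity that~\cite{loops} bounds uniformly in time.

\section{Theoretical Modeling}\label{sec:theory}

\paragraph{Setting.}
For a positive definite matrix $\Sigma$, call $p_0$ \emph{$\Sigma$-sub-Gaussian} if
\[
\E e^{\langle\theta,X_0-\E X_0\rangle}\le e^{\theta^\top\Sigma\theta/2}\quad\text{for all }\theta\in\mathbb R^d .
\]
Put $\lambda=\|\Sigma\|_{\rm op}$ and $F=\|\Sigma\|_F$. Only linear functions are required to concentrate. For example, every mixture of centered product laws on $[-1,1]^d$ is $I_d$-sub-Gaussian, although the Lipschitz function $|x|$ can have variance of order $d$ under it. The letters $c,C$ denote positive universal constants that may change between lines.

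\paragraph{Prior results.}
Lemma~4.2 of~\cite{loops} gives
\[
\KL(\hat q_t\|p_t)\le e^{-C_1h}\KL(q_t\|p_t)+C_2\varepsilon
\]
for log-Sobolev or bounded data. Its proof takes $1/C_1$ to be of the order of a bound on $\CLS(p_\tau)$ valid on all of $[t,t']$. For radius $R$, it uses $\CLS(p_\tau)\le6(4R^2+\tau)e^{4R^2/\tau}$.

\paragraph{Improved results.}
Our first bound is informative once $t'$ exceeds a multiple of $t+F$.

\begin{theorem}[Contraction at high noise]\label{thm:high}
Let $p_0$ be $\Sigma$-sub-Gaussian. For all $0<t<t'$, all $q_t$ and all $\hat s$,
\begin{equation}\label{eq:high}
\KL(\hat q_t\|p_t)\le C\Big(\frac{t+\lambda}{t'}+\frac{F^2}{t'^2}\Big)^{2}\KL(q_t\|p_t)+h\varepsilon .
\end{equation}
\end{theorem}

The second shows that contraction continues far below $F$.

\begin{theorem}[Contraction at moderate noise]\label{thm:low}
Let $p_0$ be $\Sigma$-sub-Gaussian, let $t'\ge100\lambda$, and put $x=F/t'$. For all $0<t<t'$, all $q_t$ and all $\hat s$,
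\begin{equation}\label{eq:low}
\KL(\hat q_t\|p_t)\le(1-\delta)\KL(q_t\|p_t)+\frac{h\varepsilon}2,\qquad
\delta=\frac h{t'}\exp\Big(-\frac{x^2}{16}-C\Big(1+x+\frac\lambda{t'}x^2\Big)\Big).
\end{equation}
\end{theorem}

Both hypotheses of~\cite{loops} imply sub-Gaussianity. A component that satisfies either of them can also be included without contributing to $F$.

\begin{corollary}[Log-Sobolev and bounded components]\label{cor}
Let $p_0=\mu*\nu$, where $\mu$ is $\Sigma$-sub-Gaussian, and $\nu$ has $\CLS(\nu)\le L$ or is supported in a ball of radius $\sqrt L$. Then Theorems~\ref{thm:high} and~\ref{thm:low} hold with $\lambda+L$ in place of $\lambda$ and the same $F$.
\end{corollary}

Taking $\mu=\delta_0$ and $\Sigma\to0$ gives dimension-free bounds in the two cases of~\cite{loops}.

\paragraph{Optimality.}
Let $\kappa(p_0)\le1$ be the least $\kappa$ such that restoration with the exact score satisfies $\KL(\hat q_t\|p_t)\le\kappa\KL(q_t\|p_t)$ for all inputs $q_t=q_0*\gamma_t$. Let $\kappa^\star$ be its supremum over $\Sigma$-sub-Gaussian $p_0$.

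\begin{theorem}[Matching lower bounds]\label{thm:lower}
For every $\Sigma$ and all $0<t<t'$,
\begin{equation}\label{eq:lower}
\sqrt{\kappa^\star}\ge\max\Big\{\frac{t+\lambda}{t'+\lambda},\ 1-\exp\Big(-\frac{F^2}{(4t'+2\lambda)^2}\Big)\Big\}.
\end{equation}
Consequently, up to universal constants,
\[
\kappa^\star\asymp\min\Big\{1,\ \frac{t+\lambda}{t'}+\frac{F^2}{t'^2}\Big\}^2 .
\]
If $t\le t'/2$, $\lambda/t'\to0$ and $F/t'\to\infty$, then
\[
1-\kappa^\star=\exp\Big(-(1+o(1))\frac{F^2}{16\,t'^2}\Big).
\]
\end{theorem}

In particular, no contraction factor below one can be guaranteed from $\lambda,t,t'$ alone. The form of the assumption cannot be weakened either.

\begin{proposition}[Sub-Gaussianity is necessary]\label{prop:nec}
Let $p_0$ be any law with $\kappa=\kappa(p_0)<1$ for some $0<t<t'$, and put $K=2t'/(1-\sqrt\kappa)$. Then $W_2^2(\rho,p_{t'})\le2K\,\KL(\rho\|p_{t'})$ for all $\rho$, and $p_0$ is $KI_d$-sub-Gaussian.
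\end{proposition}

\paragraph{Discussion.}
Two estimates drive the proofs, which are in Appendix~\ref{app}. The first says that the single Gaussian $\N(0,sI+\Sigma/2)$ is within $F^2/(16s^2)$, in KL, of the smoothing $\mu_s$ of \emph{every} centered $\Sigma$-sub-Gaussian law $\mu$. Any two substantial parts of the data must therefore overlap after noising. We prove this by Gaussian interpolation, as in spin glasses~\cite{gt}, along a path that reveals the eigendirections of $\Sigma$ at different rates. The second estimate continues the likelihood ratio to complex signal strengths. Cauchy's formula then separates its linear part, governed by $\lambda$, from a remainder governed by $\lambda+F^2$ at unit noise.

\paragraph{Learning Errors.}
Since the input law is arbitrary, the bounds can be iterated. After $n$ restorations at the same noise levels, each with error at most $\varepsilon$, \eqref{eq:low} bounds the divergence by $(1-\delta)^n\KL(q_t\|p_t)+h\varepsilon/(2\delta)$. Pinsker's inequality turns this into a bound on the total variation bias that enters the estimation criterion of~\cite{loops}.

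\paragraph{Potential limitations.}
Our universal constants are large and unoptimized. As in~\cite{loops}, time is continuous and the score error is measured along the sampler. The proxy $\Sigma$ can be much larger than the covariance. Theorem~\ref{thm:low} does not cover $t'<100\lambda$. Some such restriction is needed, because for $t'<\lambda$ the transport inequality of Proposition~\ref{prop:nec} can fail for every $K$~\cite{bjpr}.

\section{Conclusions and Future Work}
Restoration contracts KL at some noise level exactly when the data have sub-Gaussian marginals. The worst-case rate is set by the operator and Frobenius norms of the variance proxy. Two questions remain: the exact exponent when $t'$ is comparable to $\lambda$, and the analysis of loops in which the score is retrained on the restored data.

\section*{Reproducibility Statement}
The paper has no experiments. Appendix~\ref{app} states the external results that we use and proves the rest.

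\appendix
\section{Theoretical Results from Section~\ref{sec:theory}}\label{app}

By translation, we take sub-Gaussian laws to be centered. Averaging their defining inequality over a Gaussian $\theta$ shows that $\E e^{a|X|^2/2}<\infty$ whenever $a\lambda<1$. Besides the chain rule, joint convexity and data processing for KL, we use the following facts.
\begin{itemize}
\item[(F1)] $\E_\rho\varphi\le\KL(\rho\|\mu)+\log\E_\mu e^\varphi$. Optimizing over bounded continuous $\varphi$ recovers the divergence, and optimizing over $\rho$ recovers $\log\E_\mu e^\varphi$.
\item[(F2)] For $\mu=\N(m,S)$, we have $\CP(\mu)=\CLS(\mu)=\|S\|_{\rm op}$ and $W_2^2(\rho,\mu)\le2\|S\|_{\rm op}\KL(\rho\|\mu)$. Also, $\CLS$ is subadditive under convolution~\cite{bgl}.
\item[(F3)] If $\Ent_\mu(g^2)\le2a\E_\mu|\nabla g|^2+b\E_\mu g^2$ for all smooth bounded $g$ with bounded derivatives, then $\CLS(\mu)\le a+(1+b/2)\CP(\mu)$~\cite[Prop.~5.1.3]{bgl}.
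\item[(F4)] $\KL(\rho_a\|\mu_a)\le(1+a/\CLS(\mu))^{-1}\KL(\rho\|\mu)$~\cite[Thm.~1.6]{ko}.
\item[(F5)] If $\nu$ is supported in a ball of radius $R$, then $\CLS(\nu_s)\le6(4R^2+s)e^{4R^2/s}$~\cite[Cor.~1]{ccn}.
\end{itemize}
For $r\ge2$, call a pair $(U,V)$ \emph{$r$-hypercontractive} if both operators $f\mapsto\E[f(U)|V]$ and $g\mapsto\E[g(V)|U]$ have norm at most one from $L^2$ to $L^r$.
\begin{itemize}
\item[(F6)] This property is preserved by independent products of pairs (Minkowski's inequality) and by applying measurable maps separately to $U$ and $V$ (Jensen's inequality). The Brownian pair $(B_a,B_{a'})$, $0<a<a'$, has it for $r\le1+a'/a$ (Nelson's theorem~\cite{bgl}).
\end{itemize}

\subsection{Score errors}

The next lemma combines the easy half of the Bou\'e--Dupuis formula~\cite{bd} with the classical link between hypercontractivity and KL contraction~\cite{ag}.

\begin{lemma}\label{lem:score}
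For every $p_0$, $\KL(\hat q_t\|p_t)\le\KL(q_{t'}\|p_{t'})+h\varepsilon/2$. If $(X_t,X_{t'})$ is $r$-hypercontractive, then
\[
\KL(\hat q_t\|p_t)\le(2/r)^2\,\KL(q_t\|p_t)+h\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\T f(y)=\E[f(X_t)|X_{t'}=y]$, and suppose that $\T$ is a contraction from $L^\alpha(p_t)$ to $L^\beta(p_{t'})$. Take $\varphi$ bounded and continuous, and set
\[
f=e^{\varphi/\alpha},\qquad w(a,y)=\log\E[f(X_t)\,|\,X_{t'-a}=y].
\]
The function $w$ is bounded and continuous on $[0,h]\times\mathbb R^d$, and smooth for $a<h$. Since $e^w$ is a ratio of two solutions of the heat equation,
\[
\partial_aw+\tfrac12\Delta w+\langle\nabla\log p_{t'-a},\nabla w\rangle+\tfrac12|\nabla w|^2=0 .
\]
Let $e_a$ be the score error at $Y_a$. By It\^o's formula, $w(a,Y_a)$ has drift $\langle e_a,\nabla w\rangle-\frac12|\nabla w|^2\le\frac12|e_a|^2$. Localization and bounded convergence, followed by (F1), give
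\[
\frac1\alpha\E_{\hat q_t}\varphi\le\E_{q_{t'}}\log\T f+\frac{h\varepsilon}2
\le\frac1\beta\KL(q_{t'}\|p_{t'})+\log\|\T f\|_\beta+\frac{h\varepsilon}2 .
\]
Here $\log\|\T f\|_\beta\le\frac1\alpha\log\E_{p_t}e^\varphi$. Optimizing over $\varphi$ yields
\[
\KL(\hat q_t\|p_t)\le\frac\alpha\beta\KL(q_{t'}\|p_{t'})+\frac{\alpha h\varepsilon}2 .
\]
The choice $\alpha=\beta=1$ is always allowed and proves the first claim.

For the second claim take $(\alpha,\beta)=(2,r)$. With $g=e^{\varphi/2}$, Jensen's inequality, (F1) and hypercontractivity in the other direction give
\[
\tfrac12\E_{q_{t'}}\varphi\le\E_{q_t}\log(g*\gamma_h)\le\tfrac1r\KL(q_t\|p_t)+\tfrac12\log\E_{p_{t'}}e^\varphi .
\]
Hence $\KL(q_{t'}\|p_{t'})\le\frac2r\KL(q_t\|p_t)$.
\end{proof}

\subsection{Estimates on the likelihood ratio}

We first record a bound obtained by the standard decoupling argument~\cite{rv}.

\begin{lemma}[Overlaps]\label{lem:rep}
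Let $U_1,\dots,U_n$ be independent, centered and $\Sigma$-sub-Gaussian, and let $a\ge0$. If $a\lambda\le0.7$, then $\E e^{a\langle U_1,U_2\rangle}\le e^{a^2F^2}$. If $|a_{ij}|\le a$ are real and $an\lambda\le0.7$, then
\[
\E\exp\Big(\sum_{i<j}a_{ij}\langle U_i,U_j\rangle\Big)\le e^{a^2n^2F^2}.
\]
\end{lemma}

\begin{proof}
Fix $S\subset\{1,\dots,n\}$ and a matrix $M$ indexed by $S\times S^c$, with $\lambda\|M\|_F\le0.7$. Consider
$\E\exp(\sum_{i\in S,j\notin S}M_{ij}\langle U_i,U_j\rangle)$.
Conditioning on one side, we may replace the vectors on the other side by independent $\N(0,\Sigma)$ vectors without decreasing this expectation. We do so for both sides in turn. If $\sigma_k$ are the singular values of $M$ and $\lambda_l$ the eigenvalues of $\Sigma$, the resulting value is
\[
\prod_{k,l}(1-\sigma_k^2\lambda_l^2)^{-1/2}\le e^{\|M\|_F^2F^2}.
\]
This proves the first claim. A uniformly random $S$ separates each pair with probability $1/2$. So Jensen's inequality reduces the second claim to the matrices with entries $2a_{ij}$ on separated pairs, and these have $\|M\|_F\le an$.
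\end{proof}

For a law $P$, write
\[
Z_P(y)=\frac{P_1(y)}{\gamma_1(y)}=\int e^{\langle x,y\rangle-|x|^2/2}P(dx).
\]
Let $\pi=\N(0,I+\Sigma/2)$. Since $z-\log(1+z)\le z^2/2$ for $z\ge0$,
\begin{equation}\label{eq:pi}
\KL(\pi\|\gamma_1)\le F^2/16 .
\end{equation}

\begin{lemma}[One Gaussian fits every sub-Gaussian law]\label{lem:center}
Let $\mu$ be centered and $\Sigma$-sub-Gaussian, and let $P\le e^D\mu$ be a probability measure. Then
\begin{enumerate}
\item[(a)] $\E_\pi\log Z_P\ge-\lambda D$.
\end{enumerate}
If $\lambda\le1/3$, then also
\begin{enumerate}
\item[(b)] $\E_\pi|\nabla\log Z_P|^2\le3D+5F^2$;
\item[(c)] $\log\E_{\gamma_1}Z_\mu^{-k}\le4k^2F^2$ for all $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\Sigma=\mathrm{diag}(\lambda_i)$. For $z\in[\frac1{1+\lambda},1]$ put
\[
u_i(z)=\frac{((1+\lambda_i)z-1)_+}{\lambda_i}\in[0,1].
\]
Let $y$ have independent coordinates $y_i\sim\N(0,u_i+\lambda_iu_i^2/2)$, and define
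\[
\Lambda=\log\int e^{\langle x,y\rangle-\frac12\sum_iu_ix_i^2}P(dx),\qquad\phi(z)=\E\Lambda .
\]
Then $\phi(\frac1{1+\lambda})=0$ and $\phi(1)=\E_\pi\log Z_P$. Let $G$ be the probability measure obtained by normalizing the integrand. Let $m_i$ and $V_i$ be the mean and variance of $x_i$ under $G$.

For a constant $K$ depending on $P,D,\Sigma$, we have $-K(1+|y|)\le\Lambda\le D+\lambda|y|^2/2$. By Cauchy--Schwarz, after enlarging $K$, also $\E_Ge^{a|x|^2}\le e^{K(1+|y|^2)}$ for some $a>0$. All moments of $G$ therefore grow at most polynomially in $y$, uniformly in $z$. This makes $\phi$ continuous, and justifies the differentiation and Gaussian integration by parts below.

Exclude the finitely many points $z=1/(1+\lambda_i)$. We have $\partial_{y_i}\Lambda=m_i$, $\partial_{y_i}^2\Lambda=V_i$ and $\partial_{u_i}\Lambda=-(V_i+m_i^2)/2$. Hence
\[
\phi'=\frac12\sum_iu_i'\,\E[\lambda_iu_iV_i-m_i^2].
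\]
If $u_i>0$, then $zu_i'=u_i+1/\lambda_i$. Otherwise $u_i'=0$, and the $i$th term in the next sum is nonpositive. Thus
\begin{equation}\label{eq:phi}
z\phi'\ge\frac12\sum_i\E\Big[(u_i+\lambda_iu_i^2)V_i-u_im_i^2-\frac{m_i^2}{\lambda_i}\Big].
\end{equation}
On the other hand, $\KL(G\|P)=\langle m,y\rangle-\frac12\sum_iu_i(V_i+m_i^2)-\Lambda$. Integration by parts gives $\E[m_iy_i]=(u_i+\lambda_iu_i^2/2)\E V_i$, so
\[
\E\,\KL(G\|P)=\frac12\sum_i\E\big[(u_i+\lambda_iu_i^2)V_i-u_im_i^2\big]-\phi .
\]
Applying (F1) to $\varphi(x)=\langle\Sigma^{-1}m,x\rangle$ gives $\KL(G\|P)\ge\frac12\sum_im_i^2/\lambda_i-D$. Substituting both facts in \eqref{eq:phi} yields $z\phi'\ge\phi-D$. Therefore $(\phi-D)/z$ is nondecreasing, and $\phi(1)-D\ge-(1+\lambda)D$.

(b) At $z=1$, $m(y)=\nabla\log Z_P(y)$ and $|m|^2=\E_{G\otimes G}\langle x,x'\rangle$. Jensen's inequality, a Gaussian integral and Lemma~\ref{lem:rep} give
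\[
\E_{\gamma_1}\big[Z_P^2e^{|m|^2}\big]\le\E_{P\otimes P}\,e^{2\langle x,x'\rangle}\le e^{2D+4F^2}.
\]
By (F1) and \eqref{eq:pi}, $2\E_\pi\log Z_P+\E_\pi|m|^2\le F^2/16+2D+4F^2$. Now apply (a).

(c) We use the transport argument for lower tails of convex functions~\cite{samson}. Let $H=\KL(\rho\|\gamma_1)<\infty$. The function $\log Z_\mu$ is convex. Its tangent inequality under an optimal coupling of $\rho$ and $\pi$, with (a) and (b) for $D=0$, gives
\[
-\E_\rho\log Z_\mu\le\sqrt5F\,W_2(\rho,\pi)\le\sqrt5F\big(\sqrt{2H}+F/\sqrt8\big).
\]
The last step uses (F2) and \eqref{eq:pi}. Hence $-k\E_\rho\log Z_\mu-H\le\frac52k^2F^2+kF^2$, and (F1) finishes the proof.
\end{proof}

\subsection{Contraction at high noise}

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
Let $p_0$ be $\Sigma$-sub-Gaussian and put $\eta_0=\lambda+F^2$. Then $(X_0,X_1)$ is $r$-hypercontractive for every integer $2\le r\le c/\eta_0$.
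\end{lemma}

\begin{proof}
Let $\T g=\E[g(X_0)|X_1]$.

\emph{Step 1: moment bounds.} Let $k,\ell\ge2$ be integers with $k\ell\eta_0\le1/288$, and put $\ell'=\ell/(\ell-1)$. We claim that every bounded centered $g$ satisfies
\begin{equation}\label{eq:mom}
\|\T g\|_{L^k(p_1)}\le C\sqrt{k\ell\eta_0}\,\|g\|_{L^{\ell'}(p_0)} .
\end{equation}
Put $n=2k$, and define $\varrho>0$ by $\varrho^{-2}=2n\ell\lambda+\sqrt{n\ell}\,F$. Then $\varrho^{-2}\le3\sqrt{n\ell\eta_0}\le1/4$. For complex $\zeta$, let
\[
H_\zeta(y)=\E\big[g(X_0)\,e^{\zeta\langle X_0,y\rangle-\zeta^2|X_0|^2/2}\big].
\]
For each $y$, this is holomorphic on the disc $|\zeta|^2<1/\lambda$, which contains $|\zeta|\le\varrho$.

Fix $|\zeta|=\varrho$. Let $U_1,\dots,U_n$ be independent copies of $X_0$. Let $k$ of the numbers $\zeta_1,\dots,\zeta_n$ equal $\zeta$ and the others equal $\bar\zeta$. Integrating in $y$ gives
\[
\E_{\gamma_1}|H_\zeta|^n=\E\Big[\prod_ig(U_i)\,\exp\Big(\sum_{i<j}\zeta_i\zeta_j\langle U_i,U_j\rangle\Big)\Big].
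\]
Fubini's theorem applies here. Indeed, the $y$-integral of the absolute value is at most a constant times $\exp(\frac{n+1}2\varrho^2\sum_i|U_i|^2)$, and $(n+1)\varrho^2\lambda<1$. Now apply H\"older's inequality and Lemma~\ref{lem:rep}, with $a_{ij}=\ell\,\mathrm{Re}(\zeta_i\zeta_j)$ and $a=\ell\varrho^2$. Since $an\lambda\le1/2$, we obtain
\[
\E_{\gamma_1}|H_\zeta|^n\le\|g\|_{\ell'}^n\,e^{\ell\varrho^4n^2F^2}\le(e\|g\|_{\ell'})^n .
\]

We have $H_0=0$ and $\partial_\zeta H_\zeta(y)|_{\zeta=0}=\langle v,y\rangle$, where $v=\E[g(X_0)X_0]$. Cauchy's formula gives
\[
H_1(y)-\langle v,y\rangle=\frac1{2\pi i}\oint_{|\zeta|=\varrho}\frac{H_\zeta(y)}{\zeta^2(\zeta-1)}\,d\zeta .
\]
By Minkowski's inequality and $\varrho\ge2$, the right side has $L^n(\gamma_1)$ norm at most $2e\varrho^{-2}\|g\|_{\ell'}$. The linear term has norm at most $\sqrt n|v|$. H\"older's inequality and the sub-Gaussian moment bound give $|v|\le C\sqrt{\ell\lambda}\|g\|_{\ell'}$. Altogether,
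\[
\|H_1\|_{L^{2k}(\gamma_1)}\le C\sqrt{k\ell\eta_0}\,\|g\|_{\ell'} .
\]
Finally, $\T g=H_1/Z$ and $p_1=Z\gamma_1$, where $Z=Z_{p_0}$. Cauchy--Schwarz and Lemma~\ref{lem:center}(c) give
\[
\E_{p_1}|\T g|^k=\E_{\gamma_1}\big[|H_1|^kZ^{1-k}\big]\le\|H_1\|_{L^{2k}(\gamma_1)}^k\,e^{8k^2F^2}.
\]
Since $kF^2\le1$, this proves \eqref{eq:mom}.

\emph{Step 2: from moments to hypercontractivity.} Let $\mathsf S$ be $\T$ or its adjoint. There is a universal $K$ such that
\[
\|\mathsf Sg\|_j\le K\sqrt{j\eta_0}\,\|g\|_2\qquad\text{for centered $g$ and integers }2\le j\le\frac1{576\eta_0}.
\]
For $\T$, this is \eqref{eq:mom} with $(k,\ell)=(j,2)$. For the adjoint, it follows by duality from $(k,\ell)=(2,j)$, because centering a test function at most doubles its norm.

Choose $c$ so that $r\le c/\eta_0$ implies $576r\eta_0\le1$ and $e^2K^2r\eta_0\le1/4$. It suffices to treat $f=1+g\ge0$ with $g$ bounded and centered. Put $\sigma=\|g\|_2$. Using $\E\,\mathsf Sg=0$ and $\binom rj\le(er/j)^j$,
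\[
\E(\mathsf Sf)^r\le1+\sum_{j=2}^r\binom rj\big(K\sigma\sqrt{j\eta_0}\big)^j\le1+\sum_{j=2}^r2^{-j}\Big(\frac{r\sigma^2}j\Big)^{j/2}.
\]
For $2\le j\le r$, Bernoulli's inequality gives
\[
(1+\sigma^2)^{r/2}\ge(1+r\sigma^2/j)^{j/2}\ge1+(r\sigma^2/j)^{j/2}.
\]
Since $\sum_j2^{-j}\le1$, we conclude that $\E(\mathsf Sf)^r\le(1+\sigma^2)^{r/2}=\|f\|_2^r$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:high} (restated).} \emph{Every $\Sigma$-sub-Gaussian $p_0$ satisfies \eqref{eq:high}.}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $\eta=(t+\lambda)/t'+F^2/t'^2$. If $\eta$ exceeds a small universal constant, the first part of Lemma~\ref{lem:score} and data processing suffice. Otherwise $t<t'/2$, and we can realize the forward process as
\[
X_t=X_0+N,\qquad X_{t'}=(X_0+N')+(N+N''),
\]
with independent $N\sim\gamma_t$, $N'\sim\gamma_{t'/2}$ and $N''\sim\gamma_{t'/2-t}$. Let $r=\lfloor c/\eta\rfloor\ge2$, with $c$ small enough.

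After rescaling by $\sqrt{t'/2}$, Lemma~\ref{lem:hyper} applies with $\eta_0\le4\eta$. So $(X_0,X_0+N')$ is $r$-hypercontractive. The pair $(N,N+N'')$ is too, by Nelson's theorem and $t'/(2t)\ge1/(2\eta)$. By (F6), $(X_t,X_{t'})$ is $r$-hypercontractive, and Lemma~\ref{lem:score} gives \eqref{eq:high}.
\end{proof}

\subsection{Contraction at moderate noise}

\begin{lemma}[Log-Sobolev constant]\label{lem:lsi}
Let $p_0$ be $\Sigma$-sub-Gaussian, $s\ge50\lambda$ and $x=F/s$. Then
\[
\CLS(p_s)\le s\exp\Big(\frac{x^2}{16}+C\Big(1+x+\frac\lambda sx^2\Big)\Big).
\]
\end{lemma}

\begin{proof}
As in~\cite{ccn}, we prove a defective inequality and tighten it with a Poincar\'e inequality. The sharp exponent comes from Step~3. Rescale so that $s=1$, and put $u=1/33$ and $v=32/33$.

\emph{Step 1: transport.} By Lemma~\ref{lem:rep}, with $X_0'$ an independent copy of $X_0$,
\[
b:=\log\int\frac{p_u^2}{\gamma_u}=\log\E e^{\langle X_0,X_0'\rangle/u}\le1089F^2 .
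\]
Applying (F1) to $\log(p_u/\gamma_u)$ gives $\KL(\xi\|\gamma_u)\le2\KL(\xi\|p_u)+b$ for every $\xi$. The triangle inequality through $\gamma_u$ and (F2) then give
\begin{equation}\label{eq:tr}
W_2^2(\xi,p_u)\le8u\big(\KL(\xi\|p_u)+b\big)=\frac v4\big(\KL(\xi\|p_u)+b\big).
\end{equation}

\emph{Step 2: the defective inequality.} Let $g$ be as in (F3), with $\E_{p_1}g^2=1$. Consider the joint law $g(y)^2p_u(dx)\N(x,vI)(dy)$. Call its first marginal $\xi$ and its conditional laws $Q_x$. By the chain rule and (F2),
\[
H:=\Ent_{p_1}(g^2)=\KL(\xi\|p_u)+\mathcal E,\qquad
\mathcal E:=\int\KL(Q_x\|\N(x,vI))\,\xi(dx)\le2\E_{p_1}|\nabla g|^2 .
\]
If $\bar y_x$ is the mean of $Q_x$, then $|\bar y_x-x|^2\le2v\,\KL(Q_x\|\N(x,vI))$ by (F2). Hence
\begin{align*}
\KL(Q_x\|\N(x',vI))&=\KL(Q_x\|\N(x,vI))+\frac{|x-x'|^2}{2v}+\frac{\langle x-x',\bar y_x-x\rangle}v\\
&\le2\KL(Q_x\|\N(x,vI))+\frac{|x-x'|^2}v .
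\end{align*}
Average over an optimal coupling of $x\sim\xi$ and $x'\sim p_u$. Joint convexity and \eqref{eq:tr} give $H\le2\mathcal E+\frac14(H-\mathcal E+b)$, that is, $H\le\frac73\mathcal E+\frac b3$. By (F3),
\begin{equation}\label{eq:tight}
\CLS(p_1)\le\tfrac73+(1+b/6)\,\CP(p_1).
\end{equation}

\emph{Step 3: overlap after noising.} Let $0<p_0(A)\le\frac12\le p_0(A')$, and write $p_0(A)=e^{-D}$. Put $P=p_0(\cdot|A)$ and $Q=p_0(\cdot|A')$. We claim that
\begin{equation}\label{eq:overlap}
J:=\int\min\{P_1,\tfrac12e^DQ_1\}\ \ge\ \omega:=\exp\Big(-\frac{F^2}{16}-C(1+F+\lambda F^2)\Big).
\end{equation}

Suppose first that $D\ge2b+4$. We have $\KL(P_u\|p_u)\le D$ and $\KL(Q_u\|p_u)\le\log2$. Joint convexity and \eqref{eq:tr} give
\[
\KL(P_1\|Q_1)\le\frac{W_2^2(P_u,Q_u)}{2v}\le\frac{D+\log2+2b}4 .
\]
Under $P_1$, the negative part of $\log(P_1/Q_1)$ has mean at most $1/e$. Its positive part therefore has mean at most $\KL(P_1\|Q_1)+1/e\le(D-\log2)/2$. By Markov's inequality, $P_1\le\frac12e^DQ_1$ on a set of $P_1$-measure at least $1/2$. So $J\ge1/2$.

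Suppose now that $D<2b+4\le C(1+F^2)$. Since $e^D\ge2$, both $P$ and $Q$ are bounded by $e^Dp_0$. Jensen's inequality under $\pi$ gives
\[
\log J\ge\log\int\min\{P_1,Q_1\}\ge-\KL(\pi\|\gamma_1)+\E_\pi\min\{\log Z_P,\log Z_Q\}.
\]
By Lemma~\ref{lem:center} and the Gaussian Poincar\'e inequality, each of $\log Z_P$ and $\log Z_Q$ has mean at least $-\lambda D$ and variance at most $2(3D+5F^2)$ under $\pi$. With \eqref{eq:pi}, this gives
\[
\log J\ge-F^2/16-\lambda D-2\sqrt{6D+10F^2},
\]
which proves \eqref{eq:overlap}.

\emph{Step 4: the Poincar\'e inequality.} Cheeger's inequality would square $\omega$, so we use a level-set argument in the spirit of Maz'ya's capacity estimates. Every bounded random variable $U\ge0$ satisfies
\begin{equation}\label{eq:level}
\Var U\ge\int_0^\infty a\,\min\{\Pr(U>a),\Pr(U=0)\}\,da .
\end{equation}
To see this, let $U^*$ be the decreasing rearrangement of $U$ on $(0,1)$, and let $\beta=\min\{\Pr(U>0),\Pr(U=0)\}$. The intervals $(0,\beta)$ and $(1-\beta,1)$ are disjoint, and $U^*$ vanishes on the second. Thus
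\[
\Var U\ge\int_0^\beta\big[(U^*-\E U)^2+(\E U)^2\big]\ge\frac12\int_0^\beta(U^*)^2,
\]
and the last expression is the right side of \eqref{eq:level}.

Let $g$ be bounded with $p_0$-median zero. Apply \eqref{eq:level} to $g_+(X_0)$ conditionally on $X_1=y$, and integrate against $p_1(y)$. For $A=\{g>a\}$ and $A'=\{g\le0\}$, the minimum integrates to $\int\min\{p_0(A)P_1,p_0(A')Q_1\}$. By \eqref{eq:overlap}, this is at least $\omega\,p_0(A)$. Therefore
\[
\E\Var(g_+(X_0)|X_1)\ge\tfrac\omega2\,\E_{p_0}g_+^2,
\]
and likewise for $g_-$. Since $g_+g_-=0$, the conditional covariance of $g_+$ and $g_-$ is nonpositive. Hence $\E\Var(g(X_0)|X_1)\ge\frac\omega2\Var_{p_0}g$.

It follows that conditional expectation given $X_1$ has squared norm at most $1-\omega/2$ on centered functions in $L^2(p_0)$. Its adjoint has the same norm. So, by (F2),
\[
\tfrac\omega2\Var_{p_1}\varphi\le\E\Var(\varphi(X_1)|X_0)\le\E_{p_1}|\nabla\varphi|^2 .
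\]
Thus $\CP(p_1)\le2/\omega$. Substitute this in \eqref{eq:tight}, and absorb the prefactors into $e^{C(1+F)}$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:low} (restated).} \emph{If $t'\ge100\lambda$, every $\Sigma$-sub-Gaussian $p_0$ satisfies \eqref{eq:low}.}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
With $x=F/t'$, put $a=h/(2+2x)$ and $s=t'-a$. Then $s\ge\max\{t,t'/2\}$ and $F/s\le\min\{2x,x+\frac12\}$. Lemma~\ref{lem:lsi} gives
\[
\CLS(p_s)\le K:=t'\exp\Big(\frac{x^2}{16}+C\Big(1+x+\frac\lambda{t'}x^2\Big)\Big).
\]
Use data processing from $t$ to $s$, and (F4) from $s$ to $t'$. Since $a\le K$,
\[
\KL(q_{t'}\|p_{t'})\le\Big(1-\frac a{2K}\Big)\KL(q_t\|p_t).
\]
The first part of Lemma~\ref{lem:score} now gives \eqref{eq:low}, after enlarging $C$.
\end{proof}

\subsection{Log-Sobolev and bounded components}

\begin{proof}[Proof of Corollary~\ref{cor}]
In both cases, (F2) or (F5) gives $\CLS(\nu_{4L})\le131L$. For $s\ge50(\lambda+L)$, we therefore have $\CLS(p_s)\le\CLS(\mu_{s-4L})+131L$. Also $F/(s-4L)\le(1+5L/s)F/s$. So Lemma~\ref{lem:lsi} holds with $\lambda+L$ in place of $\lambda$, and Theorem~\ref{thm:low} follows as before.

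For Theorem~\ref{thm:high}, we replace Nelson's theorem by Gross's argument along the heat flow (see~\cite{bgl,kook}). Let $U\sim\xi$ with $\CLS(\xi)\le K$. Let $f$ be bounded away from $0$ and $\infty$, and put $f_\tau=((f\xi)*\gamma_\tau)/\xi_\tau$. For fixed $\beta>1$,
\[
(\partial_\tau-\tfrac12\Delta)(f_\tau^\beta\xi_\tau)=-\frac{2(\beta-1)}\beta\,|\nabla f_\tau^{\beta/2}|^2\,\xi_\tau .
\]
Both $f_\tau^\beta\xi_\tau$ and its time derivative are integrable, locally uniformly in $\tau>0$. Integrating against dilated cutoffs therefore removes the Laplacian. For a variable exponent $\beta(\tau)$, the derivative of $\log\|f_\tau\|_{L^{\beta}(\xi_\tau)}$ then has the sign of
\[
\beta'\Ent_{\xi_\tau}(f_\tau^\beta)-2(\beta-1)\E_{\xi_\tau}|\nabla f_\tau^{\beta/2}|^2 .
\]
Since $\CLS(\xi_\tau)\le K+\tau$, this is nonpositive for $\beta(\tau)=1+(\alpha-1)(1+\tau/K)$. Jensen's inequality near $\tau=0$ then gives $\|f_\tau\|_{\beta(\tau)}\le\|f\|_\alpha$. Taking $\alpha=2$, and then $\alpha=r/(r-1)$ with duality, shows that $(U,U+B_\tau)$ is $r$-hypercontractive for $r\le2+\tau/K$.

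Now repeat the proof of Theorem~\ref{thm:high}, with the first pair built from $\mu$. The second pair becomes $(V+N,V+N+N'')$, where $V\sim\nu$. Its channel passes through $\xi=\nu_{t+4L}$, so we may take $K=t+131L$ and $\tau=t'/2-t-4L$. When $(t+L)/t'$ is small, $\tau\ge t'/4$. The second pair is then $r$-hypercontractive for $r\le ct'/(t+L)$, which is what the proof requires.
\end{proof}

\subsection{Lower bounds}

Let $\mathsf K$ be the kernel that samples $X_0$ given $X_{t'}$. Exact restoration, followed by sampling $X_0$ given $X_t$, maps $\xi_t$ to $\xi_{t'}\mathsf K$. Two applications of data processing therefore give, for every law $\xi$,
\begin{equation}\label{eq:round}
\KL(\xi_{t'}\mathsf K\|p_0)\le\kappa(p_0)\,\KL(\xi\|p_0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First take $p_0=\N(0,\Sigma)$ and $q_0=\N(m,\Sigma)$, where $m$ is a top eigenvector of $\Sigma$. Exact restoration gives $\hat q_t=\N(\frac{t+\lambda}{t'+\lambda}m,\Sigma+tI)$. This proves the first bound in \eqref{eq:lower}.

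Next take $p_0=\frac12\delta_0+\frac12\N(0,\Sigma)$, which is $\Sigma$-sub-Gaussian, and $\xi=\frac{1+z}2\delta_0+\frac{1-z}2\N(0,\Sigma)$. Let $f$ and $g$ be the densities of $\gamma_{t'}$ and $\N(0,\Sigma+t'I)$. The posterior probability of the atom is $f/(f+g)$, so
\[
(\xi_{t'}\mathsf K)(\{0\})=\frac12+\frac z2(1-\theta),\qquad\theta=\int\frac{2fg}{f+g}.
\]
Apply data processing to the indicator of $\{0\}$ in \eqref{eq:round}, and let $z\to0$. This gives $\kappa(p_0)\ge(1-\theta)^2$. Moreover,
\[
\theta\le\int\sqrt{fg}=\prod_i\Big(1-\frac{\lambda_i^2}{(2t'+\lambda_i)^2}\Big)^{1/4}\le\exp\Big(-\frac{F^2}{(4t'+2\lambda)^2}\Big).
\]
This proves the second bound in \eqref{eq:lower}.

If $\lambda\ge t'$, then \eqref{eq:lower} gives $\kappa^\star\ge1/4$. Otherwise its two terms are at least $(t+\lambda)/(2t')$ and $1-e^{-F^2/(36t'^2)}$. Together with Theorem~\ref{thm:high}, this determines the order of $\kappa^\star$. Finally, Theorem~\ref{thm:low} and \eqref{eq:lower} give
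\[
\delta\le1-\kappa^\star\le2\exp\Big(-\frac{F^2}{(4t'+2\lambda)^2}\Big).
\]
In the stated limit, both ends equal $\exp(-(1+o(1))F^2/(16t'^2))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
We use a discrete form of the argument of Otto and Villani~\cite{ov}. Suppose $H=\KL(\rho\|p_{t'})<\infty$. Define
\[
\rho^0=\rho,\qquad\xi^n=\rho^n\mathsf K,\qquad\rho^{n+1}=\xi^n*\gamma_{t'},\qquad a_n=\KL(\xi^n\|p_0).
\]
By \eqref{eq:round}, $a_n\le\kappa a_{n-1}$. By data processing, $\KL(\rho^n\|p_{t'})\le a_{n-1}$.

Consider the joint law $\rho^n(dy)\mathsf K(y,dx)$. By the chain rule, the average divergence of its conditional law of $y$ from $\N(x,t'I)$ is $\KL(\rho^n\|p_{t'})-a_n$. Applying (F2) conditionally on $x$ gives
\[
W_2^2(\rho^0,\rho^1)\le2t'(H-a_0),\qquad W_2^2(\rho^n,\rho^{n+1})\le2t'(a_{n-1}-a_n)\quad(n\ge1).
\]
Put $M=(1+\sqrt\kappa)/(1-\sqrt\kappa)$. Since $a_n\le\kappa a_{n-1}$, we have $a_{n-1}-a_n\le M(\sqrt{a_{n-1}}-\sqrt{a_n})^2$. Summing the distances and using Cauchy--Schwarz,
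\[
W_2(\rho,\rho^n)\le\sqrt{2t'}\big(\sqrt{H-a_0}+\sqrt{Ma_0}\big)\le\sqrt{2t'(1+M)H}=\sqrt{2KH}.
\]
By Pinsker's inequality, $\rho^n\to p_{t'}$ in total variation. Lower semicontinuity of $W_2$ proves the transport inequality.

Taking $\rho$ compactly supported with $H<\infty$ shows that $p_{t'}$ has a second moment. For every $\rho$, the means of $\rho$ and $p_{t'}$ then differ by at most $\sqrt{2K\,\KL(\rho\|p_{t'})}$. By (F1), $p_{t'}$ is $KI_d$-sub-Gaussian. By Jensen's inequality, so is $p_0$.
\end{proof}

\end{document}
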